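# Online bin stretching: Identical items almost decide who wins from a half-full packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for online bin stretching are found by searching a 2-player game with $m$ bins of integer capacity $g$, in which the adversary tries to force a load $t$. Lhomme, Romane, Catusse and Brauner prune this search by propagating *algorithm-winning packings*: load vectors from which the algorithm wins whatever items produced them. We ask which packings these are.

For every target $t\le 3g/2$, a range that contains all provable bounds, we answer up to an additive error with an explicit test. Let $V$ be the volume still to come, and let $U$ be the minimum, over all item sizes, of the volume of identical items that can still be packed. If $V\le U-140g$, the propagation finds the packing, so it is algorithm-winning. If $V\ge U+g$, the propagation does not find it, and it is not algorithm-winning provided that the bins are at least half full on average. The constant 140 depends on neither $m$ nor $g$.

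## Introduction

In online bin stretching, due to Azar and Regev [1], items arrive one at a time and must be assigned to $m$ bins. The whole sequence is promised to fit into $m$ bins of capacity $g$, and the largest load should be kept small. Gabay, Brauner and Kotov [7] obtain lower bounds by solving a game in which an adversary sends integer items and tries to force a load of at least $t$. Since the stretching factor $3/2$ is achievable [3], only targets $t\le 3g/2$ matter.

The promise depends on the items already sent, so the loads alone do not describe a position of this game. Some load vectors are nevertheless winning for the algorithm after every history. Lhomme, Romane, Catusse and Brauner [9] call them algorithm-winning packings. They compute many of them by a backward propagation in a table with $\binom{t+m-1}{m}$ entries. Can the content of this table be described directly? And does it miss anything?

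There is a simple way to attack a packing: choose one size and repeat it until a bin overflows. It is not always the cheapest way, as the proof of the bound $4/3$ in [1] shows. Take two bins with loads $(g/3,0)$ and the target $t=4g/3$.

- Identical items of total size less than $2g$ always fit. Put half of them, rounded up, in the empty bin and the others in the first bin.
- An adaptive adversary needs a volume of only $5g/3$. It sends $g/3$. If this item goes into the empty bin, it sends $g$. Otherwise it sends $2g/3$ twice.

So varying the sizes and watching the algorithm can save a volume $g/3$ on two bins. One might expect such savings to add up over many bins. We prove that, for $t\le 3g/2$, they never exceed the volume of a constant number of items. Up to this error, the table is therefore described by a test that takes $O(m+g)$ operations. Once the bins are half full on average, the table is exact, and the same test describes the algorithm-winning packings themselves.

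Section 1 gives the definitions. Section 2 reduces the question to a packing theorem and reviews earlier work. Sections 3 and 4 construct and analyze the algorithm that proves this theorem. Section 5 states the consequences for the game.

## 1. Algorithm-winning packings

All item sizes are positive integers. We use the vocabulary of [9].

**Definition 1.1 (Packing).** A *packing* is a vector of integer loads $b_1\ge\dots\ge b_m\ge0$. Its *remaining volume* is $V(b)=mg-\|b\|_1$. If $b_1<t$, the *room* of bin $i$ is $r_i=t-1-b_i$.

We write $b+ze_i$ for the packing obtained by adding $z$ to bin $i$ and sorting again.

**Definition 1.2 (Algorithm-winning packing).** A *configuration* $(I,b)$ consists of items $I$ that fit into $m$ bins of capacity $g$, and a packing $b$ obtained by distributing these items. The adversary may send any item that preserves the first condition, and the algorithm places it. The adversary wins if some load reaches $t$. A packing $b$ is *algorithm-winning* if the algorithm wins from every configuration $(I,b)$.

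**Definition 1.3 (Propagation).** Set $v(b)=0$ if $b_1\ge t$, and $v(b)=g+1$ if $b_1<t$ and $V(b)=0$. Otherwise,
$$v(b)=\min_{1\le z\le\min\{g,V(b)\}}\ \max_{i\le m}\ \max\{z,\,v(b+ze_i)\}.$$
We call $b$ *propagated* if $v(b)=g+1$.

In [9], the value $g+1$ is also assigned directly to some packings in which one bin can take the whole remaining volume. The recursion gives the same value there. From now on, packings satisfy $b_1<t$ and $V(b)\ge0$ unless stated otherwise.

## 2. Testing a packing with identical items

We compare two quantities attached to the rooms $r=(r_1,\dots,r_m)$ and to a bound $y$ on the item sizes. The main case is $y=g$.

**Definition 2.1 (Guaranteed volume).** $W_y(r)$ is the largest integer $w$ such that some online algorithm packs into bins of capacities $r_1,\dots,r_m$ every sequence of items of size at most $y$ and of total size at most $w$.

**Definition 2.2 (Volume of identical items).**
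$$N(x)=\sum_{i=1}^m\Big\lfloor \frac{r_i}{x}\Big\rfloor,\qquad U_y(r)=\min_{x\in\{1,\dots,y\}}xN(x).$$

Since $2N(2x)\le N(x)$, the minimum is attained at some $x>y/2$. As $N(x)+1$ items of size $x$ cannot be packed,
$$W_y(r)<U_y(r)+y.\tag{1}$$

The next two properties link $W_y$ to the game.

**Property 2.1.** *For $1\le y\le g$, we have $v(b)>y$ if and only if $V(b)\le W_y(r)$.*

*Proof.* Consider the game in which the adversary is only required to send items of size at most $y$ and of total size at most $V(b)$. It has won if $b_1\ge t$. Otherwise it wins if and only if some $z\le\min\{y,V(b)\}$ lets it win from every $b+ze_i$. By Definition 1.3, the condition $v(b)\le y$ satisfies the same recursion. We conclude by induction on $V(b)$. ∎

**Property 2.2.** *A propagated packing is algorithm-winning. The converse holds if $\|b\|_1\ge(m-1)g/2$.*

*Proof.* The first statement, which is from [9], follows from Property 2.1 with $y=g$.

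For the converse, let $I$ consist of $\|b\|_1$ items of size 1. Take any items of size at most $g$ and of total size at most $V(b)\le(m+1)g/2$. First Fit packs them into $m$ bins of capacity $g$. Indeed, any two of its bins together hold more than $g$, so $m+1$ bins would hold more than $(m+1)g/2$. The items of $I$ fit into the space that is left. Hence every such sequence is legal from $(I,b)$. If the algorithm wins from $(I,b)$, then $V(b)\le W_g(r)$. ∎

The closest earlier results are the following.

- Böhm, Sgall, van Stee and Veselý [4] list "good situations", which are sufficient conditions for winning with three bins. They also point to two items of size $V/2$ and three items of size $V/3$ as the main threats.
- Böhm and Simon [5] use good situations for more bins, together with tests in which the adversary repeats a large item.
- Böhm, Lieskovský, Schmitt, Sgall and van Stee [2] use good situations and an analysis of First Fit on unequal bins to reach the factor $139/93$ for large $m$.
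- In real-time scheduling, guaranteed volumes are called utilization bounds. The case of equal capacities is settled by López, Díaz and García [10], with identical items as the worst case. Funk and Baruah [6] study offline assignment with unequal capacities.

We show that (1) is tight up to a constant number of items for any rooms below $3y/2$.

**Theorem 2.3.** *If $r_i<3y/2$ for all $i$, then $W_y(r)\ge U_y(r)-140y$.*

Larger rooms occur when $v(b)$ is compared with a small $y$. For them we prove a weaker estimate.

**Theorem 2.4.** *For every integer $R\ge1$ there is a constant $C_R$ such that, if $m\ge2$ and $r_i\le Ry$ for all $i$, then $W_y(r)\ge U_y(r)-C_R\,y\sqrt{m\ln m}$.*

The proof of Theorem 2.4 is given in Appendix A. It rounds the sizes into classes, as in the Harmonic algorithm of Lee and Lee [8]. Coarse classes lose volume on every item, and fine classes leave many bins unfinished. To prove Theorem 2.3, we arrange for both losses to be repaid by other items.

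## 3. Choosing bins by their thresholds

In Sections 3 and 4, bin $i$ is regarded as an empty bin of capacity $r_i<3y/2$. We set
$$\alpha=\lfloor y/2\rfloor+1,\qquad h=\lceil 3y/4\rceil .$$
An item is *large* if its size is at least $\alpha$, and *small* otherwise.

**Definition 3.1 (Slots and thresholds).** A bin is *tall* if $r_i\ge y$. It then has two *slots* of size $\theta_i=\lfloor r_i/2\rfloor$. Otherwise it is *short* and has one slot of size $\theta_i=r_i$. We call $\theta_i$ the *threshold* of the bin, and we number the bins by nondecreasing threshold.

All thresholds are less than $y$, and those of tall bins are less than $3y/4$. No bin holds three large items, so
$$N(x)=\#\{\text{tall bins}\}+\#\{i:\theta_i\ge x\}\qquad(\alpha\le x\le y).\tag{2}$$

The algorithm obtains space by making *requests*, which are integers $u\in[\alpha,y]$. A bin is *open* as long as it has a free slot. Requests are served as follows.

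> **Algorithm 1.** Function *serve*$(u)$
>
> 1. If some open bin has threshold at least $u$, return the first such bin.
> 2. Otherwise, *sacrifice* the first empty tall bin: merge its space into a single slot of size $r_i$. Return this bin.

There are two kinds of requests.

- A large item $z$ makes a request $u\ge z$ and takes one slot of the returned bin.
- A request made for small items takes all free slots of the returned bin. They form a single space, called a *container*.

In both cases every slot obtained has size at least $u$. A tall bin is *half-open* if one of its slots is taken and one is free. Such a bin contains exactly one item, which is large.

Algorithm 1 cannot fail while an empty tall bin exists. We therefore study a *critical moment*: a moment between two items at which exactly one tall bin is empty. We want to find a size $x$ for which the volume already packed is close to $xN(x)$ or larger. The open bins indicate which size to take.

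**Definition 3.2 (Witness, price and surplus).** At a critical moment, the *witness* is the least integer $x\ge\alpha$ that exceeds the thresholds of all open bins. Thus $x\le y$. A past request $u$ is *low* if $u<x$ and *high* otherwise. Each slot taken by a request has a *price*:

- $x$ if the request is high;
- $x/2$ if the request is low and the bin is tall;
- $0$ if the request is low and the bin is short.

The *surplus* of a request is the volume placed in its slots minus their total price.

**Property 3.1.** *At a critical moment, let $w$ be the volume packed and $D$ the number of half-open bins.*

1. *A request is low if and only if it was served in a non-sacrificed bin of threshold less than $x$.*
2. *The items in half-open bins made low requests, with pairwise different values.*
3. *If $S$ is the sum of all surpluses, then $w=xN(x)-x-Dx/2+S$.*

*Proof.* Let $u$ be low. Then $x>\alpha$, so some open bin has threshold $x-1\ge u$. This bin has always been open. Hence $u$ was served by line 1, in a bin of threshold at most $x-1$. Conversely, a request served by line 1 is at most the threshold of its bin. This proves the first statement.

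Half-open bins are open, so their items made low requests. If two such bins had served the same value $u$, line 1 would have preferred the first of them both times. This proves the second statement.

For the third, we compare the prices in each bin with its contribution to $xN(x)$ in (2).

- A sacrificed bin precedes the remaining empty tall bin, so its threshold is less than $x$. It contributes $x$, which is the price of its slot.
- A bin of threshold at least $x$ is therefore neither sacrificed nor open. All its slots were taken by high requests, and their total price equals its contribution.
- Any other bin served only low requests. If it is short, its price and its contribution are 0. If it is tall, it contributes $x$. Its total price is $x$, except that $x/2$ is missing if it is half-open and $x$ is missing if it is empty.

The prices thus add up to $xN(x)-x-Dx/2$. ∎

It remains to choose the requests so that $S-Dx/2\ge-139y$, whatever the witness turns out to be.

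## 4. Choosing the requests

A request larger than the volume it receives may lose a little if it turns out to be high. A low request pays at most half the price. We combine requests so that these discounts cover the losses.

### 4.1. Small items

The small sizes are divided into classes. Each class fills one container at a time. When an item does not fit, the container is *abandoned* and the class makes its next request. The requests of a class repeat a fixed *cycle*.

The sizes at most $y/6$ form the *tiny* class. Its cycle is $(y,y,y,h)$.

Every other small size $z$ has $j=\lfloor y/z\rfloor\in\{2,3,4,5\}$. Let $\varepsilon_2=1/135$ and $\varepsilon_j=1/(10j)$ for $j\ge3$. For each $j$, we repeatedly take the largest unclassified size $q$ with this value of $j$. We group it with all unclassified sizes that have the same $j$ and are at least $(1-\varepsilon_j)q$. This creates at most $\lceil\ln(1+1/j)/\varepsilon_j\rceil$ classes, that is, at most 55 for $j=2$ and 10 for each other $j$. Including the tiny class, there are at most 86 classes.

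For a class with smallest size $p$ and largest size $q$, put
$$X=jq,\qquad X'=X-\lfloor q/2\rfloor .$$
Its cycle is $(X,X,X')$. These are valid requests, because $q>y/(j+1)$ gives $y/2<X'\le X\le y$.

A cycle is *finished* once its last container has been abandoned. Each class has at most one unfinished cycle.

**Property 4.1.** *At a critical moment, an unfinished cycle has total surplus at least $-3y/2$. A finished cycle has total surplus at least $-x/30$. If this surplus is negative, its last container shares a tall bin with a large item whose request is low.*

*Proof.* **The tiny class.** Its requests exceed the thresholds of all tall bins, so each obtains a single slot. An abandoned container with request $u$ holds at least $u-y/6+1$. A finished cycle therefore holds at least $7y/3+h+4$.

If $x\le h$, its price is $4x\le h+3h\le h+9y/4+9/4$. If $x>h$, the last request is low and served in a short bin, so the price is $3x\le3y\le 7y/3+h$. In both cases the surplus is nonnegative.

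An unfinished cycle loses at most $y/6$ on each of at most three abandoned containers, and at most $y$ on the current one.

**The other classes.** If $q=1$, all requests equal $y$ and abandoned containers are full, so the statement is immediate. Assume $q\ge2$ and let $d=X-jp$. Then $d\le q/10$ and $p\ge5d$.

An abandoned container with request $X$ holds at least $j$ items per slot, hence a volume of at least $jp=X-d$ per slot. Note that $jp>2y/3$. With request $X'$, it holds at least $j-1$ items if it has one slot and $2j-1$ items if it has two. So a finished cycle holds at least $jp$ per slot, minus $p$. It has at least three slots. We distinguish three cases.

*Case $x\le X'$.* Each slot has price at most $X'$, and $jp-X'=\lfloor q/2\rfloor-d\ge0$. The surplus is at least $3(\lfloor q/2\rfloor-d)-q$. If $d=0$, this is nonnegative because $q\ge2$. If $d>0$, then $q\ge10d\ge20$, and it is at least $q/5-3/2>0$.

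*Case $x>X$.* All three requests are low, so the surplus is at least
$$3(jp-y/2)-p>\frac{3j-1}{j+1}\,y-\frac{3y}2>0 .$$

*Case $X'<x\le X$.* The first two containers have at most four slots and lose at most $d$ on each. The last request is low. If it obtains a short bin, its surplus is at least $(j-1)p$. If it obtains two slots, its surplus is at least $(2j-1)p-X=(j-1)p-d$. In these two situations the cycle has surplus at least $p-5d\ge0$.

Otherwise, the last request obtains the free slot of a half-open bin. By Property 3.1, the large item of this bin made a low request. For $j\ge3$, the surplus of the cycle is at least
$$(X-d-p-X/2)-4d\ \ge\ (j/2-1)q-5d\ \ge\ 0 .$$
For $j=2$, let $\sigma\le4$ be the number of slots of the first two containers. Since $2p\ge(1-\varepsilon_2)X\ge(1-\varepsilon_2)x$, the surplus is at least
$$(\sigma+\tfrac12)(2p-x)\ \ge\ -\tfrac92\,\varepsilon_2\,x=-x/30 .$$

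Finally, consider an unfinished cycle. Its abandoned containers have request $X$ and lose at most $4d\le p$ in total. Its current container holds at least $p$ and has price at most $3y/2$. ∎

### 4.2. Large items

An item $z>3y/4$ requests $z$.

The same rule would be dangerous for the other large items, since a slowly increasing sequence could leave many bins half-open. We round them up instead. The rounding becomes finer only where enough items have already arrived to pay for another half-open bin.

**Definition 4.1 (Tree of sizes).** The root of the tree is the interval $(y/2,3y/4]$. The children of a node $(a,c]$ are its two halves. A node is *full* when 18 items are registered in it.

An item of size in $(y/2,3y/4]$ is registered in the largest node $(a,c]$ that contains its size and is not full. The first 15 items of this node are *regular* and request $\lfloor c\rfloor$. The last 3 request $h$.

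The *net surplus* of a large item is the surplus of its request, with two deductions:

- $x/2$ if the item is in a half-open bin;
- $x/30$ if its request is low and it shares a tall bin with a container.

**Property 4.2.** *At a critical moment, the net surpluses of the large items add up to at least $-19y/2$.*

*Proof.* By Property 3.1, deductions only concern low requests in tall bins. A low request of value at least $3y/4$ is served in a short bin. In particular, items $z>3y/4$ have nonnegative net surplus, and only regular items suffer deductions.

Consider the subtree below some node, and suppose that it has $f$ full nodes. Each of its nonempty nodes is its root or a child of one of its full nodes. So it has at most $2f+1$ nonempty nodes. The right endpoint of such a node is the right endpoint of the root of the subtree or the midpoint of one of these full nodes. The regular items of the subtree thus use at most $f+1$ request values. By Property 3.1, at most $f+1$ of them are in half-open bins.

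*Case $x>h$.* All requests from the tree are low, and every large item exceeds $x/2$. Regular items have nonnegative surplus, and the deductions of $x/30$ total at most $x/2$ per node. Each of the other items has price 0 and surplus at least $x/2$. If the tree has $f$ full nodes, the sum is at least
$$3f\,\frac x2-(2f+1)\frac x2-(f+1)\frac x2=-x\ge-y .$$

*Case $x\le h$.* Every large item satisfies $z\ge(y+1)/2\ge 2h/3\ge2x/3$. There are three types of nodes $(a,c]$.

If $x\le a$, the items of the node made high requests and are larger than $x$. Their net surplus is positive.

If $a<x\le c$, we call the node *crossing*. Its items made high requests, and each loses at most $c-a$. There is at most one crossing node at each depth, so their lengths add up to at most $y/2$. These nodes lose at most $18\cdot y/2=9y$ in total.

If $c<x$, the regular items of the node made low requests. Leave aside, for the moment, the deductions for half-open bins. Each regular item then contributes at least $x/6-x/30=2x/15$, and each other item at least $-x/3$. Regular items come first, so every such node contributes at least 0, and a full one at least $x$.

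The nodes of this third type form maximal subtrees. A subtree with $f\ge1$ full nodes has net surplus at least $fx-(f+1)x/2\ge0$.

In a subtree with $f=0$, only the root $(a,c]$ has items, and at most one of them is in a half-open bin. That item has net surplus $z-x\ge a-x$. The others have nonnegative total, since a non-regular item can only be present together with at least 14 other regular items. So the subtree loses at most $x-a$.

If this subtree is the whole tree, then $x-a\le y/2$. Otherwise its root is the left child of a crossing node, whose length is at least $x-a$. Hence these subtrees lose at most $y/2$ together. ∎

**Proof of Theorem 2.3.** Consider a critical moment. The deductions of $x/2$ add up to $Dx/2$. A large item shares its bin with at most one container, so by Property 4.1 the deductions of $x/30$ cover the losses of all finished cycles. There are at most 86 unfinished cycles. Properties 4.1 and 4.2 give
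$$S-Dx/2\ \ge\ -86\cdot\frac{3y}2-\frac{19y}2=-138.5\,y .$$
By Property 3.1, the volume packed at a critical moment is therefore greater than $U_y(r)-140y$.

We may assume $U_y(r)>140y$. Then there are $N(y)\ge2$ tall bins. Each item causes at most one request, so the number of empty tall bins decreases by at most one per item. On a sequence of total size at most $U_y(r)-140y$, this number never reaches one. Hence every request is served and every item is packed. ∎

## 5. Results

For a packing $b$, write
$$U(b)=\min_{x\in\{1,\dots,g\}}\ x\sum_{i=1}^m\Big\lfloor\frac{t-1-b_i}{x}\Big\rfloor .$$
When $t\le3g/2$, equation (2) gives $U(b)$ in $O(m+g)$ operations by counting thresholds.

**Theorem 5.1.** *Let $t\le3g/2$ and let $b$ be a packing with $b_1<t$.*

1. *If $V(b)\le U(b)-140g$, then $b$ is propagated and algorithm-winning.*
2. *If $V(b)\ge U(b)+g$, then $b$ is not propagated. If moreover $\|b\|_1\ge(m-1)g/2$, then $b$ is not algorithm-winning.*

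*Proof.* Apply Theorem 2.3 and (1) with $y=g$, then Properties 2.1 and 2.2. ∎

The other values of $v$ are located in the same way, with the larger error of Theorem 2.4. Items of size at most $t-g$ always fit into the least loaded bin, so only $y>t-g$ needs to be examined. For $t\ge4g/3$ one can thus take $R=4$.

We now give three consequences. The first estimates the best stretching factor from a half-full packing. Let $t^*(b)$ be the least target for which $b$ is algorithm-winning. Let $t_0(b)$ be the least target $t>b_1$ such that, for every $x\le g$, the rooms can take $\lfloor V(b)/x\rfloor$ items of size $x$.

**Property 5.2.** *Suppose that $\|b\|_1\ge(m-1)g/2$ and $V=V(b)\ge2g$. Let $\Delta=\lceil282g^2/V\rceil$. If $t_0(b)+3\Delta\le3g/2$, then*
$$t_0(b)\le t^*(b)\le t_0(b)+2\Delta .$$

*Proof.* The lower bound follows from Properties 2.1 and 2.2.

For the target $t_0$ we have $U(b)>V-g$. Let $g/2<x\le g$. All rooms are less than $3(x-\Delta)$, so each takes at most two items of size $x-\Delta$. After raising the target by $2\Delta$, each takes at least as many items of size $x$. The new value of $U(b)$ is therefore at least
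$$(1+\Delta/g)(V-g)\ \ge\ V-g+\frac{\Delta V}{2g}\ \ge\ V+140g,$$
and Theorem 5.1 applies. ∎

Under these assumptions, if $V$ is proportional to $mg$, identical items determine $t^*(b)/g$ within $O(1/m+1/g)$.

The next two consequences only require an error $o(mg)$. The first of them tells how early in the game a propagated packing can occur.

**Property 5.3.** *Let $m,g\to\infty$ with $t\le3g/2$ and $t/g\to s\in[4/3,3/2]$. The least total load of a propagated packing is $(1-s/2+o(1))\,mg$.*

*Proof.* No bin takes two items of size $\lceil t/2\rceil$. So a propagated packing has $V(b)<(m+1)\lceil t/2\rceil$, which gives the lower bound.

For the upper bound, define
$$\gamma(\xi)=\begin{cases}1&0\le\xi\le s/2,\\ s/(2\xi)&s/2<\xi\le1,\\ s/\xi-1&1<\xi\le s,\\0&\xi>s.\end{cases}$$
This function is nonincreasing. Choose the loads so that $\lfloor m\gamma(u/g)\rfloor$ rooms are at least $u$, for each integer $u$ with $1\le u<t$. For $1/2<\xi\le1$ we have $\xi(\gamma(\xi)+\gamma(2\xi))=s/2$. Hence $U(b)=(s/2+o(1))mg$. On the other hand, $V(b)=\sum_i r_i-m(t-1-g)$, so
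$$\frac{V(b)}{mg}\ \to\ \int_0^s\gamma-(s-1)=\frac s2+\frac s2\ln(2s)-2(s-1).$$
The expression $\frac s2\ln(2s)-2(s-1)$ is negative at $4/3$ and decreasing on $[4/3,3/2]$. So the limit is less than $s/2$.

Now decrease the loads, one unit at a time, until the remaining volume reaches the initial value of $U(b)-140g$. This does not decrease $U$, so the resulting packing is propagated by Theorem 5.1. Its load is $(1-s/2+o(1))mg$. ∎

For the ratio $15/11$ studied in [9], this load is $7/22$ of the total volume. By comparison, the explicit criterion from which their propagation starts requires a load greater than $mg-t$.

Finally, the proportion of algorithm-winning packings has a sharp threshold.

**Property 5.4.** *Let $m,g\to\infty$ with $t\le3g/2$ and $t/g\to s\in(1,3/2]$. Among the $\binom{t+m-1}{m}$ packings with $b_1<t$, the proportion of algorithm-winning ones tends to 1 if $s>\sqrt2$, and to 0 if $s<\sqrt2$.*

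*Proof.* Draw $m$ red points and $t-1$ blue points independently and uniformly in $[0,1]$. Give each red point a load equal to the number of blue points on its left. This produces a uniformly random packing. By the Glivenko–Cantelli theorem, the empirical distribution of the rooms divided by $g$ tends in probability to the uniform distribution on $[0,s]$.

Thus $V(b)/(mg)\to1-s/2$, which lies in $(0,1/2)$. Moreover,
$$\frac{U(b)}{mg}\ \to\ \min_{1/2\le\xi\le1}\ \xi\Big(1-\frac\xi s+\max\Big\{0,1-\frac{2\xi}s\Big\}\Big).$$
This function is concave on $[1/2,s/2]$, equals $1-3/(4s)$ at $1/2$, and decreases on $[s/2,1]$. Its minimum is therefore its value $1-1/s$ at $\xi=1$. We have $1-s/2<1-1/s$ if $s>\sqrt2$, and the reverse strict inequality if $s<\sqrt2$. Theorem 5.1 concludes the proof. ∎

## 6. Conclusion and perspectives

For targets up to $3g/2$, the propagated packings are, up to a constant number of items, those that withstand every sequence of identical items. When the bins are at least half full on average, the same is true of the algorithm-winning packings.

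This description concerns large numbers of bins. The constant 140 is too large to replace the table for the values $m\le8$ treated in [9], and we obtain no new bound on the optimal stretching factor. The example of the introduction shows that an adaptive adversary can save a volume $g/3$ compared with identical items, and Theorem 2.3 shows that it never saves more than $141g$. It would be useful to narrow this range.

Two other questions remain. We do not know whether the error in Theorem 2.4 can be made independent of $m$, which would describe the whole function $v$ with the same precision. We also have no characterization of the algorithm-winning packings that are less than half full. These include the empty packing, whose status is the online bin stretching problem itself.

## Appendix A. Proof of Theorem 2.4

Write $U=U_y(r)$, assume $U>0$, and let $\delta=\sqrt{(\ln m)/m}$. The sizes at most $\delta y$ form one class. Divide the other sizes into classes whose smallest size is at least $1-\delta$ times their largest size. There are $K=O(\sqrt{m\ln m})$ classes in total.

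Each class fills *blocks* of a fixed integer size $X\in(y/2,y]$, one at a time, and abandons a block when an item does not fit. The first class uses $X=y$. Any other class, with largest size $q$, uses $X=q\lfloor y/q\rfloor$. In both cases an abandoned block holds at least $(1-\delta)X$.

For a given class, let $n_j$ be the number of bins with $\lfloor r_i/X\rfloor=j$, where $1\le j\le2R$. The class keeps a real parameter $\lambda$, initially 0. Whenever it needs a block and has none left, it increases $\lambda$ until some $\lfloor\lambda n_j\rfloor$ increases. For each such $j$, it makes a *demand* of size $jX$. The demand receives the smallest unused bin of capacity at least $jX$, which provides $j$ blocks.

Let $w$ be the volume packed by the class. All blocks obtained before the last increase of $\lambda$ have been abandoned. Therefore
$$\lambda U\le\lambda XN(X)\le\frac{w}{1-\delta}+X\sum_{j\le2R}j\le\frac w{1-\delta}+3R^2y .$$
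If the total size of the input is at most $(1-\delta)(U-3R^2Ky)$, the parameters $\lambda$ of all classes thus add up to at most 1.

For any $u\ge1$, a class makes at most $\lambda\,\#\{i:r_i\ge u\}$ demands of size at least $u$. So there are at most $\#\{i:r_i\ge u\}$ such demands in all.

Suppose that some demand cannot be met. Let $u$ be one more than the largest capacity of an unused bin, or $u=1$ if all bins are used. Every bin of capacity at least $u$ was given to a demand of size at least $u$, and the failing demand also has size at least $u$. This contradicts the previous count.

Since $U\le Rmy$, we obtain $W_y(r)\ge U-\delta Rmy-3R^2Ky$, as required. ∎
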